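# A SHORT CONVERGENCE PROOF FOR LASSERRE'S SEMI-DEFINITE SIMPLEX ALGORITHM

Claude

*Autonomous unpublished manuscript*

We consider Lasserre's Simplex-like algorithm for maximizing $\langle c,x\rangle$ under semi-definite constraints. For a strictly feasible program with finite value and $\operatorname{trace}(c)\ge0$, we prove that every accumulation point of the iterates is optimal. The original proof uses the stronger condition $c\succ0$, together with eigenvalue perturbation theory and duality. Ours consists in completing one square and testing one explicit direction. When $c\succ0$, it also bounds the error in the objective after $k$ pivots by $O(1/\sqrt k)$.

KEYWORDS: Semi-definite programming, simplex algorithm, feasible directions, convergence

## 1. INTRODUCTION

Lasserre [3] extended the basic notions of standard Linear Programming (LP) to positive semi-definite matrices. His paper leads up to an algorithm that moves between extreme points, and to its convergence theorem [3, Theorem 4.1]. Other Simplex-type methods are due to Pataki [5] and Zhadan [7]. We know of no other convergence proof for the algorithm of [3].

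The proof in [3] passes to the limit in the direction-finding program. It needs the continuity of total eigenprojections, the absence of a duality gap in that program, the stability of its optimal value, and an optimality criterion based on derivatives of multiple eigenvalues. All four can be avoided by comparing each iterate directly with a strictly feasible point. We provide:

- a self-contained convergence proof (Lemmas 3.3 and 3.4, and Theorem 4.1), whose only matrix tool is the spectral theorem;
- an $O(1/\sqrt k)$ error bound from the same two lemmas, for strictly feasible programs with finite value and $c\succ0$.

Two points about the statement need care. First, $c\succ0$ is missing from the statement of [3, Theorem 4.1] but is invoked in its proof. Some hypothesis on $c$ is necessary. Second, the convergence proved in [3] is the optimality of every accumulation point. The iterates themselves need not have a limit, even when $c\succ0$. The Appendix has examples for both points.

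The general plan is classical for Zoutendijk's methods of feasible directions [8]: an accepted tolerance gives progress, and a rejected one indicates near-optimality. Rates for such methods were studied by Pironneau and Polak [6]. Nearly active eigenvalues were used by Cullum, Donath and Wolfe [1], and later by Oustry [4]. What we add is the pair of estimates that carries out this plan for Lasserre's algorithm.

## 2. NOTATION AND PRELIMINARIES

Let $X$ and $Z$ be the spaces of real symmetric matrices of orders $N$ and $M$, with $\langle x,y\rangle=\operatorname{trace}(xy)$. Given a linear map $B:X\to Z$, $b\in Z$ and $c\in X$, the program and its dual are

$$EP\ \begin{cases}\sup\ \langle c,x\rangle\\ Bx+z=b\\ x,z\succeq0\end{cases}\qquad\qquad EP^*\ \begin{cases}\inf\ \langle b,u\rangle\\ B^*u\succeq c\\ u\succeq0.\end{cases}$$

We treat $(x,z)$ as one block-diagonal matrix $w=\operatorname{diag}(x,z)$. Directions have the same block form. We write:

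- $Tw:=Bx+z$ and $f(w):=\langle c,x\rangle$.
- $\Omega:=\{w\succeq0\mid Tw=b\}$ and $f^*:=\sup_\Omega f$. The extreme points of $\Omega$ are the *basic* solutions.
- $|\xi|$: the Euclidean norm of a vector.
- $\|h\|_1$: the sum of the absolute values of the eigenvalues of $h$. Thus $|h\xi|\le\|h\|_1|\xi|$.
- $R_\epsilon(w)$: the orthogonal projection onto the span of the eigenvectors of $w$ with eigenvalues at most $\epsilon$.
- $E:=\operatorname{diag}(\alpha I_X,\beta I_Z)$, where $\alpha,\beta>0$ are fixed parameters of the algorithm. They are taken large in [3], but any positive values will do here.
- $\mu:=\min(\alpha,\beta)$ and $e:=\|E\|_1$, so that $\mu I\preceq E\preceq eI$.

Diagonalizing $w\succeq0$ shows that $R=R_\epsilon(w)$ satisfies

$$w\succeq\epsilon(I-R),\qquad R(\epsilon I-w)R\succeq0.\tag{1}$$

ASSUMPTION A: *Some $w^\circ\in\Omega$ is positive definite.*

For $w\in\Omega$ and $0<\theta\le1$, the point $(1-\theta)w+\theta w^\circ$ is feasible and positive definite. Hence, under A,

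$$f^*=\sup\{f(y)\mid y\in\Omega,\ y\succ0\}.\tag{2}$$

## 3. LINEAR PROGRAMMING

For completeness, Sections 3.1 and 3.2 reprove Theorems 3.1 and 3.3 of [3] by standard arguments. Later we use only their consequences that $\Omega$ is compact when $c\succ0$ and $f^*$ is finite, and that a basic solution can be reached in finitely many moves. The two main estimates are in Section 3.3.

### 3.1. Existence of Optimal Solutions

THEOREM 3.1. *If $c\succ0$, $\Omega\neq\emptyset$ and $f^*<\infty$, then $\Omega$ is compact, EP is solvable, and $EP^*$ has value $f^*$.*

*Proof.* For $x\succeq0$ we have $\langle c,x\rangle\ge\lambda_{\min}(c)\|x\|_1$. This gives the first two claims, and $f^*\ge0$.

Let $\gamma>f^*$. The convex set $\{Bx+z\mid x,z\succeq0,\ \langle c,x\rangle=\gamma\}$ misses $b$. It is closed, being the sum of a compact set and a closed cone. So there are $v\in Z$ and a real $m$ with $\langle v,b\rangle<m\le\langle v,Bx+z\rangle$ on this set. Varying $z$ gives $v\succeq0$, and scaling $x$ gives $\gamma B^*v\succeq mc$. At a feasible $x$,

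$$m\langle c,x\rangle\le\gamma\langle v,Bx\rangle\le\gamma\langle v,b\rangle<m\gamma,$$

so $m>0$. Then $\gamma v/m$ is feasible in $EP^*$ with value below $\gamma$. Conversely, $\langle c,x\rangle\le\langle u,Bx\rangle\le\langle u,b\rangle$ for all feasible $x$ and $u$. □

### 3.2. Basic Solutions

PROPOSITION 3.2. *A point $w\in\Omega$ is basic if and only if $d=0$ is the only solution of*

$$Td=0,\qquad dR_0(w)=0.\tag{3}$$

*Proof.* If $w\pm d\in\Omega$ and $w\xi=0$, then $\pm\xi^Td\xi\ge0$. Hence $\xi^T(w+d)\xi=0$, so $d\xi=(w+d)\xi=0$, and (3) holds. Conversely, a solution $d$ of (3) acts only on the range of $w$, where $w$ is positive definite. So $w\pm td\in\Omega$ for small $t$. □

*Purification.* Suppose $f^*<\infty$ and $w$ is not basic. Choose $d\ne0$ in (3) with $f(d)\ge0$, and move to the last feasible point of the ray $w+td$, $t\ge0$. (If the whole ray is feasible, then $d\succeq0$ and $f(d)=0$, and we use $-d$.) The kernel grows strictly, since otherwise we could move further. After at most $N+M$ such moves we reach a basic solution without having decreased $f$.

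### 3.3. Feasible Directions of Improvement

For $w\in\Omega$ and $\epsilon>0$, the direction-finding program $P_2'$ of [3, Section 4] reads

$$P(w,\epsilon)\ \begin{cases}\max\ f(h)\\ T(h+\epsilon E)=0\\ R_\epsilon(w)\,h\,R_\epsilon(w)\succeq0\\ \|h\|_1\le1.\end{cases}$$

We say that $\epsilon$ is *accepted* at $w$ if some feasible $h$ has $f(h)>\epsilon$, and *rejected* otherwise.

LEMMA 3.3. *If $h$ is feasible in $P(w,\epsilon)$, then $w+t(h+\epsilon E)\in\Omega$ for $0\le t\le\mu\epsilon^2$.*

*Proof.* The equality constraint is clear. Split a unit vector as $\xi=p+q$ with $p=R_\epsilon(w)\xi$. Since $p^Thp\ge0$,

$$\xi^Th\xi=p^Thp+q^Th(\xi+p)\ge-2|q|.$$

By the first part of (1),

$$\xi^T\big(w+t(h+\epsilon E)\big)\xi\ \ge\ \epsilon|q|^2-2t|q|+t\mu\epsilon\ =\ \epsilon\Big(|q|-\frac t\epsilon\Big)^2+\frac t\epsilon(\mu\epsilon^2-t)\ \ge\ 0.\qquad\square$$

LEMMA 3.4. *Let $w,y\in\Omega$ and $\sigma,\Delta>0$ satisfy $y\succeq\sigma I$ and $\|y-w\|_1\le\Delta/2$. If $\epsilon\le\min\{1/(2e),\ \sigma/(1+\Delta e)\}$ is rejected at $w$, then*

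$$f(y)-f(w)\le\Delta\,(1+f(E))\,\epsilon.$$

*Proof.* Take $h:=(y-w)/\Delta-\epsilon E$. Then $T(h+\epsilon E)=0$, $\|h\|_1\le\frac12+\epsilon e\le1$, and

$$\Delta\, h\ \succeq\ (\sigma-\Delta e\epsilon)I-w\ \succeq\ \epsilon I-w.$$

By the second part of (1), $h$ is feasible in $P(w,\epsilon)$. Therefore $f(h)\le\epsilon$, which is the claim. □

*Analogy with standard LP.* For diagonal matrices, $R_\epsilon(w)$ selects the variables not exceeding $\epsilon$, and $w+th\succeq0$ for all $0\le t\le\epsilon$. For general matrices, $h$ couples the small eigenvalues with the large ones, and the term $\epsilon E$ compensates for this. Such a correction is used in [3] and goes back to Fletcher [2]. The point of Lemma 3.3 is that its step length does not depend on $w$.

## 4. THE SIMPLEX-LIKE ALGORITHM

We recall the algorithm of [3], with its rule against jamming. Fix $\bar\epsilon>0$ and a basic solution $w_0$. At the current basic solution $w_k$:

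**Step 0.** Set $\epsilon:=\bar\epsilon$.

**Step 1.** Halve $\epsilon$ as long as it is rejected at $w_k$. Call the accepted value $\epsilon_k$, and let $h_k$ solve $P(w_k,\epsilon_k)$.

**Step 2.** Move from $w_k$ along $d_k:=h_k+\epsilon_kE$ as far as feasibility allows.

**Step 3.** Purify the resulting point to a basic solution $w_{k+1}$, and return to Step 0.

THEOREM 4.1. *Assume that EP has finite value, that A holds, and that $\operatorname{trace}(c)\ge0$.*

*(a) Step 1 rejects every tolerance at $w_k$ if and only if $w_k$ is optimal.*

*(b) If this never happens, every accumulation point of the infinite sequence $\{w_k\}$ is optimal.*

*(c) If moreover $c\succ0$, this sequence is bounded, $f(w_k)\uparrow f^*$, and the distance from $w_k$ to the optimal set tends to zero. In particular, $w_k$ tends to the optimal solution when that solution is unique.*

*Proof.* Suppose Step 1 ends at $w_k$. As $f(E)=\alpha\operatorname{trace}(c)\ge0$, we have $f(d_k)>\epsilon_k$. The step length in Step 2 is finite because $f^*$ is, and it is at least $\mu\epsilon_k^2$ by Lemma 3.3. Step 3 does not decrease $f$, so

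$$f(w_{k+1})\ge f(w_k)+\mu\epsilon_k^3.\tag{4}$$

Next, let $\{v_j\}\subset\Omega$ be bounded, and let $\eta_j\to0$ with $\eta_j$ rejected at $v_j$. Lemma 3.4 gives $\liminf f(v_j)\ge f(y)$ for each positive definite $y\in\Omega$. By (2),

$$f(v_j)\to f^*.\tag{5}$$

(a) If Step 1 ends, $w_k$ is not optimal, by (4). Otherwise, apply (5) with $v_j=w_k$ and $\eta_j=2^{-j}\bar\epsilon$.

(b) By (4), $\sum\epsilon_k^3<\infty$, so $\epsilon_k\to0$. For large $k$ we thus have $\epsilon_k<\bar\epsilon$, which means that $2\epsilon_k$ was rejected at $w_k$. Apply (5) to any convergent subsequence of $\{w_k\}$.

(c) This follows from (b), (4) and the compactness of $\Omega$. □

COROLLARY 4.2. *Assume that EP has finite value, that A holds, and that $c\succ0$. There is a constant $C$, depending only on the data and on $\alpha,\beta,\bar\epsilon$, such that every infinite run satisfies $f^*-f(w_k)\le C/\sqrt k$ for $k\ge1$.*

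*Proof.* Let $w^*$ be optimal, let $w^\circ\succeq\sigma^\circ I$ with $\sigma^\circ>0$, and let $\Delta$ be twice the $\|\cdot\|_1$-diameter of $\Omega$. Put

$$L:=(1+\Delta e)/\sigma^\circ,\qquad\hat\epsilon:=\min\{\bar\epsilon,\ 1/(2e),\ 1/L\},\qquad K:=f^*/\hat\epsilon+\Delta(1+f(E)).$$

Suppose $\epsilon\le\hat\epsilon$ is rejected at $w$. Lemma 3.4 applies with $y=(1-L\epsilon)w^*+L\epsilon w^\circ$ and $\sigma=L\epsilon\sigma^\circ$. Since $f\ge0$ on $\Omega$, we have $f(y)\ge(1-L\epsilon)f^*$, and so $f^*-f(w)\le K\epsilon$.

Therefore $\delta_k:=f^*-f(w_k)\le2K\epsilon_k$ whenever $2\epsilon_k\le\hat\epsilon$. The same bound holds when $2\epsilon_k>\hat\epsilon$, because $\delta_k\le f^*\le K\hat\epsilon$. Now (4) gives $\delta_k-\delta_{k+1}\ge a\delta_k^3$ with $a:=\mu/(2K)^3$. All $\delta_k$ are positive, and convexity of $s\mapsto s^{-2}$ yields

$$\delta_{k+1}^{-2}\ge\delta_k^{-2}+2\delta_k^{-3}(\delta_k-\delta_{k+1})\ge\delta_k^{-2}+2a.$$

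Hence $\delta_k\le(2ak)^{-1/2}$. □

*Remark 4.1:* The proofs allow any feasible $h_k$ with $f(h_k)>\epsilon_k$. They also allow the first feasible step length among $\epsilon_k,\epsilon_k/2,\dots$, which are the trial lengths considered in [3]. By Lemma 3.3, (4) then holds with $\min(\mu/2,1/\bar\epsilon)$ in place of $\mu$.

*Remark 4.2:* If the acceptance test is changed to $f(h+\epsilon E)>\epsilon$, parts (a) and (b) hold for every $c$. Indeed, $f(d_k)>\epsilon_k$ then holds by definition, and Lemma 3.4 holds with right-hand side $\Delta\epsilon$.

## 5. CONCLUSION

Lasserre's convergence theorem follows from the two inequalities in (1). The first guarantees a step of order $\epsilon^2$. The second turns the rejection of a small $\epsilon$ into a bound on the remaining improvement. Corollary 4.2 counts pivots only, and we do not claim that its exponent is best possible.

## APPENDIX

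The following examples explain the form of Theorem 4.1 and play no part in its proof. Each has finite value and satisfies A.

**1. Without $c\succ0$ there may be no optimal solution.** With $N=3$, maximize $x_{33}$ subject to $x_{11}+x_{33}\le1$, $x_{12}\ge1$ and $x\succeq0$. Here $c\succeq0$. A strictly feasible point is given by $x_{11}=x_{33}=1/3$, $x_{12}=2$, $x_{22}=13$, $x_{13}=x_{23}=0$. The entry $x_{11}$ can be arbitrarily small but not zero, so the value $1$ is not attained.

**2. With $\operatorname{trace}(c)<0$ the algorithm may go downhill.** Take $N=M=1$, $c=-1$, $Bx=-2x$, $b=-2$, $\alpha=\beta=4$ and $\bar\epsilon=1/2$. At the optimal solution $\operatorname{diag}(1,0)$, the tolerance $1/2$ is accepted with $h=\operatorname{diag}(-1,0)$. Then $d=\operatorname{diag}(1,2)$ and $f(d)=-1$.

**3. With $c\succ0$ the iterates may have two accumulation points.** Use coordinates $(p,q,r)$ on $X$, and define $z=b-Bx$, by

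$$x=\begin{bmatrix}4+p+q&r\\ r&4+p-q\end{bmatrix},\qquad z=\operatorname{diag}\left(\begin{bmatrix}1-p&q\\ q&1+p\end{bmatrix},\ 1-r,\ 1+r\right).$$

Take $c=I_X/2$ and $\alpha=\beta=\bar\epsilon=1$. We are maximizing $4+p$ over the cylinder $p^2+q^2\le1$, $|r|\le1$, on which $x\succ I_X$.

Consider a basic solution with $p^2+q^2=1$, $r=\pm1$ and $0<|q|<p/5$. If $(p',q',r')$ is the direction $d=h+\epsilon I$, then $P(w,\epsilon)$ maximizes $p'-\epsilon$ subject to

$$n:=-(pp'+qq')\ge\epsilon,\qquad -rr'\ge\epsilon,$$

$$\max\{|p'-\epsilon|,\sqrt{q'^2+r'^2}\}+\max\{\epsilon,\sqrt{p'^2+q'^2}\}+\max\{\epsilon,|r'|\}\le\tfrac12.$$

At the accepted $\epsilon$ we may choose a maximizer with $r'=-r\epsilon$. It satisfies $2\epsilon<p'\le|q|/(2p)<1/10$. The direction $(1/10,0,-r\epsilon)$ has a larger objective and meets every constraint except $n\ge\epsilon$. By convexity, that constraint is active at the maximizer, so $n=\epsilon<p'$.

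A direction aimed at the optimal segment $p=1$, $q=0$ has $(p',q')$ proportional to $(1-p,-q)$, and hence $n=p'$. So Step 2 misses that segment. Moreover, $r$ moves inwards by less than the increase in $p$, hence by less than $1$.

Step 2 therefore ends at a point with $p^2+q^2=1$, $|r|<1$ and again $0<|q|<p/5$. From there, Step 3 may move to either $r=1$ or $r=-1$. Alternating these choices gives a run that accumulates at both $(1,0,1)$ and $(1,0,-1)$.
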